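\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{K\L{}}

\title{\sffamily Dropping the square in stochastic gradient descent:\\
The order of critical points as an obstruction to summability}
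\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a coercive objective $F$ with Lipschitz gradient, stochastic gradient descent (SGD) with Robbins--Monro step-sizes satisfies $\sum_k\alpha_k\|\nabla F(w_k)\|^2<\infty$. Fest, Repetti and Chouzenoux proposed to remove the square by means of the Kurdyka--\L ojasiewicz (\KL) property. We show how far this can go for preconditioned SGD with unbiased, non-degenerate noise and non-increasing step-sizes. If $F$ is $C^{m+1}$ and $\sum_k\alpha_k^{2-1/m}=\infty$, then $\sum_k\alpha_k\|\nabla F(w_k)\|=\infty$ on almost every trajectory whose cluster points are critical points of order at most $m$. These points may be degenerate, non-isolated or saddles, and the preconditioners need only be predictable, bounded and uniformly positive definite. The bound is attained near every local minimizer of order $m$ of every analytic objective, by a suitable preconditioner arbitrarily close to the identity. It follows from an uncertainty principle, which bounds the gradient from below, on average along a trajectory, by the higher derivatives of $F$. Under the \KL{} property and a moment condition, we prove a converse of this principle up to a monotone envelope.
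\end{abstract}

\noindent\textbf{Keywords.} Stochastic gradient descent, lower bounds, degenerate critical points, Kurdyka--\L ojasiewicz property.

\noindent\textbf{MSC.} 62L20, 65K05, 90C15, 90C26.

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:pb}
\underset{w\in\R^N}{\text{minimize}}\quad F(w),
\end{equation}
for a differentiable and possibly non-convex $F$, and the preconditioned SGD scheme
\begin{equation}\label{eq:sgd}
(\forall k\ge1)\quad w_{k+1}=w_k-\alpha_kU_kf_k .
\end{equation}
Here $f_k$ estimates $\nabla F(w_k)$, and the matrix $U_k$ is computed from the past. Our subject is the random series
\begin{equation}\label{eq:Sp}
S_p=\sum_{k\ge1}\alpha_k\|\nabla F(w_k)\|^p .
\end{equation}
Under the usual assumptions, $S_2$ is almost surely (a.s.) finite \cite{RS,BT}. Finiteness of $S_1$ says much more: the drift of the scheme then has finite length, so the iterates converge. Passing from $S_2$ to $S_1$ is the goal that Fest, Repetti and Chouzenoux set for their stochastic \KL{} framework \cite[Section 5.2]{FRC}. We ask when this passage is possible.

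\paragraph{Summability and \KL{} theory.}
Without noise, the \KL{} property gives trajectories of finite length \cite{BST}. With noise, \cite[Corollary 6.4]{FRC} gives $S_1<\infty$ on certain events, and the heuristic of \cite[Example 6.6]{FRC} suggests that these events have probability one for $\alpha_k$ of order $k^{-\gamma}$ with $\gamma>5/8$. That corollary assumes that the limit $F_\infty$ of the objective values satisfies $\E[F_\infty|\Fc_k]>F_\infty$ a.s. No integrable variable does so, as both sides have the same mean, and we shall not rely on it.

Under a \L ojasiewicz inequality, convergence of the iterates is known for $\gamma>3/4$ by Tadi\'c \cite{Tad}, and for $\gamma>2/3$ by Dereich and Kassing \cite{DK1} and by Qiu, Ma and Milzarek \cite{QMM}. These ranges do not depend on the shape of $F$ near the limit.

\paragraph{Lower bounds for SGD.}
The full length $\sum_k\|w_{k+1}-w_k\|$ is typically infinite because of the noise alone \cite[Section 3.1]{QMM}, which says nothing about $S_1$. At a minimizer with positive definite Hessian, classical central limit theorems and their almost sure versions \cite{Fab,Pel} put the gradient at the scale $\sqrt{\alpha_k}$. Divergence of $S_1$ for $\gamma\le2/3$ should be regarded as known in that setting. The closest earlier result outside it is a non-convergent diffusion constructed in \cite{DK2}, at the noise level corresponding to $\gamma=2/3$. That flat minima lead to other scalings was observed for constant step-sizes in \cite{CMM}. Worst-case bounds such as those of \cite{DrS,OPW} use objectives designed for the purpose. In contrast, the bound proved here holds for each objective and each scheme, and requires neither linearization nor a limiting law.

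\paragraph{Uncertainty principles.}
We compare the gradient with the quantity
\[
\Theta_k=\max_{2\le j\le m}\alpha_k^{1-1/j}\|D^jF(w_k)\|^{1/j}.
\]
This weight is borrowed from the spectral theory of Schr\"odinger operators and Witten Laplacians, where it appears in inequalities of Fefferman--Phong type \cite{Fef,Shen,HN}. Those inequalities concern quadratic forms, whereas \eqref{eq:sgd} is in general neither reversible nor Markovian. We use a discrete Tanaka formula instead, iterated over the derivatives of $F$ in the spirit of Norris' lemma \cite{Nor}.

\paragraph{Contributions.}
We assume throughout that $F$ is coercive with Lipschitz gradient, that the noise is unbiased with controlled variance, that the spectra of the $U_k$ stay in a compact subset of $(0,\infty)$, and that the Robbins--Monro step-sizes are non-increasing. The \emph{order} of a critical point is the order of the first non-zero derivative of $F$ there. Let $1\le p<2$.
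\begin{enumerate}
\item \emph{Lower bound.} Let $F$ be $C^{m+1}$ and the noise non-degenerate. On almost every trajectory whose cluster points have order at most $m$, $\sum_k\alpha_k\Theta_k^p=\infty$ implies $S_p=\infty$ (Theorem~\ref{th:main}). In particular, $S_p=\infty$ on these trajectories whenever $\sum_k\alpha_k^{1+p(1-1/m)}=\infty$. A single Robbins--Monro schedule therefore makes $S_1$ a.s.\ infinite for all analytic objectives (Corollary~\ref{cor:order}).
\item \emph{Converse.} Let $F$ be a $C^m$ \KL{} function with finitely many critical values, and let the noise have moments of some order greater than $m$. On almost every such trajectory, $\sum_k\alpha_k\sup_{l\ge k}\Theta_l^p<\infty$ implies $S_p<\infty$ (Theorem~\ref{th:conv}). When the Hessian is suitably dominated by the gradient, we obtain a deterministic necessary and sufficient test (Corollary~\ref{cor:01}).
\item \emph{Sharpness.} Near any local minimizer of order $m$ of an analytic objective, some preconditioner close to the identity achieves $S_p<\infty$ as soon as $\sum_k\alpha_k^{1+p(1-1/m)}<\infty$ (Theorem~\ref{th:sharp}). Plain SGD may need strictly faster decay, and we compute its threshold on a family of examples (Proposition~\ref{prop:ex}).
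\end{enumerate}
Table~\ref{tab} lists the resulting thresholds for power-law step-sizes.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|c}
\hline
Critical point & Preconditioner & $S_1<\infty$ a.s.\ iff\\
\hline\hline
non-zero Hessian & any & $\gamma>2/3$\\
order $m$, non-degenerate leading form & any & $\gamma>m/(2m-1)$\\
any local minimizer of order $m$ & best possible & $\gamma>m/(2m-1)$\\
origin for $x^2y^2+(x^2-y^2)^{2n}$, $n\ge2$ & identity & $\gamma>(4n-3)/(6n-4)$\\
\hline
\end{tabular}
\caption{Thresholds for $\alpha_k=k^{-\gamma}$, $1/2<\gamma\le1$, and standard Gaussian noise. The objective is smooth, satisfies Assumptions~\ref{ass:main} and~\ref{ass:KL}, and is analytic near the point. Each line is conditional on the event that the cluster points lie in a small ball around the point, assumed to have positive probability.}
\label{tab}
\end{table}

\paragraph{Article outline.}
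Section~\ref{sec2} fixes the setting. The lower bound is proved in Section~\ref{sec3} and its converse in Section~\ref{sec4}. Section~\ref{sec5} contains the two constructions, and Section~\ref{sec6} concludes.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|D^jF(w)\|$ for the Euclidean norm of the array of the $N^j$ partial derivatives of order $j$. We set $F^*=\min F$, $g_k=\nabla F(w_k)$, $\xi_k=f_k-g_k$ and $\eta_k=U_k\xi_k$. The set of cluster points of $(w_k)$ is $\chi_\infty$. The letters $c,C$ denote positive constants that may change from line to line. \emph{Standard Gaussian noise} means that $\xi_k$ is $\mathcal N(0,I)$ and independent of the past. The exponent $p\in[1,2)$ is fixed throughout.

\section{Assumptions and preliminary results}\label{sec2}

The scheme is defined on a probability space with a filtration $(\Fc_k)$. The point $w_1$ is deterministic, $U_k$ is $\Fc_k$-measurable, and $f_k$ is $\Fc_{k+1}$-measurable.

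\subsection{Assumptions}

The first assumption is always in force. The other two are invoked when needed.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item $F$ is coercive and $\nabla F$ is $\beta$-Lipschitz.
\item Each $U_k$ is symmetric, with spectrum in a fixed interval $[\underline\nu,\overline\nu]\subset(0,\infty)$.
\item $\E[f_k|\Fc_k]=g_k$ and $\E[\|f_k\|^2|\Fc_k]\le A_1(F(w_k)-F^*)+A_2\|g_k\|^2+A_3$, for some constants $A_1,A_2,A_3\ge0$.
\item $(\alpha_k)$ is a deterministic non-increasing sequence in $(0,1]$, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Non-degenerate noise]\label{ass:exc}
There is $b>0$ such that $\E[|\langle e,\xi_k\rangle|\,|\Fc_k]\ge b$ a.s., for every $k$ and every unit vector $e$.
\end{assumption}

\begin{assumption}[\KL{} property]\label{ass:KL}
$F$ has finitely many critical values. For each $\bar w\in\R^N$ there are $\zeta>0$ and a continuous concave $\varphi\colon[0,\zeta)\to\R_+$, of class $C^1$ on $(0,\zeta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that $\|\nabla F(w)\|\varphi'(F(w)-F(\bar w))\ge1$ for all $w$ near $\bar w$ with $0<F(w)-F(\bar w)<\zeta$.
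\end{assumption}

We say that the noise has \emph{moments of order $q$} if, for every $R$, there is a constant that bounds $\E[\|f_k\|^q|\Fc_k]$ on $\{\|w_k\|\le R\}$ for all $k$. This is automatic for $q=2$.

\begin{remark}\leavevmode
\begin{enumerate}
\item Assumptions~\ref{ass:main} and~\ref{ass:KL} specialize the setting of \cite[Sections 5--6]{FRC} to unbiased estimates, monotone step-sizes and spectral bounds in all directions.
\item Assumption~\ref{ass:exc} is the excitation condition familiar from the avoidance of traps \cite{Pem}. By approximation it extends to $\Fc_k$-measurable directions. It thus holds for $\eta_k$, with constant $b\underline\nu$.
\end{enumerate}
\end{remark}

\begin{definition}\label{def:order}
Let $m\ge2$ be an integer and let $F$ be $C^m$. A critical point $w$ has \emph{order at most $m$} if $D^jF(w)\neq0$ for some $j\in\{2,\dots,m\}$, and the least such $j$ is its \emph{order}. We denote by $\Omega_m$ the event that all points of $\chi_\infty$ are critical points of order at most $m$, and we set
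\begin{equation}\label{eq:Theta}
\Theta_k=\max_{2\le j\le m}\alpha_k^{1-1/j}\|D^jF(w_k)\|^{1/j}.
\end{equation}
\end{definition}

\subsection{Preliminary results}

We use three classical facts about martingales.

\begin{lemma}\label{lem:mart}
Let $(\Gc_k)$ be a filtration.
\begin{enumerate}
\item \emph{(Conditional Borel--Cantelli lemma; see \cite{RS,Fre}.)} Let $Y_k\ge0$ be $\Gc_{k+1}$-measurable, and put $\widehat Y_k=\E[Y_k|\Gc_k]$. Then $\sum_kY_k<\infty$ a.s.\ on $\{\sum_k\widehat Y_k<\infty\}$. If the $Y_k$ are uniformly bounded, then $\sum_{k\le n}Y_k/\sum_{k\le n}\widehat Y_k\to1$ a.s.\ on $\{\sum_k\widehat Y_k=\infty\}$.
\item \emph{(Dubins--Savage \cite{DS}.)} Let $(M_n)$ be a square-integrable martingale started at $0$, with predictable quadratic variation $\langle M\rangle$. For $x,y>0$, $\Pb(\exists n:\ M_n\ge x+y\langle M\rangle_n)\le1/(1+xy)$.
\item \emph{(Robbins--Siegmund \cite{RS} and optional stopping.)} Let $V_k,Y_k\ge0$ be adapted, let $\tau\ge k_0$ be a stopping time, and let $\epsilon_k\ge0$ be deterministic and summable. Suppose that $\E[V_{k+1}|\Gc_k]\le V_k-Y_k+\epsilon_k$ on $\{k_0\le k<\tau\}$. Then, a.s.\ on $\{\tau=\infty\}$, $(V_k)$ converges and $\sum_kY_k<\infty$. Moreover $\E[V_\tau\one_{\{\tau<\infty\}}|\Gc_{k_0}]\le V_{k_0}+\sum_{k\ge k_0}\epsilon_k$.
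\end{enumerate}
\end{lemma}

The next statement is also standard \cite{BT}. We recall its short proof.

\begin{lemma}\label{lem:basic}
We have $\E[S_2]<\infty$. Almost surely, $(w_k)$ is bounded, $F(w_k)$ converges to a critical value $F_\infty$, the series $\sum_k\alpha_k\eta_k$ converges, and $g_k\to0$. In particular $w_{k+1}-w_k\to0$ a.s., and $(w_k)$ converges a.s.\ on $\{S_1<\infty\}$.
\end{lemma}

\begin{proof}
Since $\|\nabla F\|^2\le2\beta(F-F^*)$, the descent lemma gives
\[
\E[F(w_{k+1})-F^*|\Fc_k]\le(1+C\alpha_k^2)(F(w_k)-F^*)-\underline\nu\alpha_k\|g_k\|^2+C\alpha_k^2 .
\]
Hence $\sup_k\E[F(w_k)]<\infty$ and $\E[S_2]<\infty$. By \cite{RS}, $F(w_k)$ converges, and coercivity bounds $(w_k)$. The martingale $\sum_k\alpha_k\eta_k$ is bounded in $L^2$, so it converges.

As $S_2<\infty$, we have $\liminf\|g_k\|=0$. If $\limsup\|g_k\|>2\varepsilon>0$, there are arbitrarily large $k<l$ with $\|g_k\|>2\varepsilon$, $\|g_l\|<\varepsilon$, and $\|g_j\|\ge\varepsilon$ for $k\le j<l$. Then
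\[
\frac\varepsilon\beta\le\|w_l-w_k\|\le\frac{\overline\nu}{\varepsilon}\sum_{j\ge k}\alpha_j\|g_j\|^2+\Big\|\sum_{j=k}^{l-1}\alpha_j\eta_j\Big\|,
\]
which is impossible for large $k$. Thus $g_k\to0$, and $F_\infty$ is a critical value.
\end{proof}

In the setting of Definition~\ref{def:order}, introduce for each integer $R\ge1$ the compact set
\[
K_R=\Big\{w:\ \|w\|\le R,\ \max_{2\le j\le m}\|D^jF(w)\|\ge1/R\Big\}.
\]
By Lemma~\ref{lem:basic}, $\Omega_m$ is a.s.\ the union over $R$ of the events $\{w_k\in K_R\text{ for all large }k\}$. Since $\alpha_k\le1$,
\begin{equation}\label{eq:Thetabounds}
\Theta_k=O(\alpha_k^{1/2})\quad\text{a.s.},\qquad\text{and}\qquad\Theta_k\ge R^{-1}\alpha_k^{1-1/m}\quad\text{if }w_k\in K_R .
\end{equation}

\section{An uncertainty principle along the trajectories}\label{sec3}

The idea is to observe the scheme at the length scale on which $F$ varies by $\alpha_k$. At that scale the drift is bounded and the noise is non-degenerate. Such a process cannot spend much time near the zero set of a function that vanishes to finite order.

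\subsection{Two technical lemmas}\label{sec31}

Fix $L\ge1$. Let $(u_k)_{k\ge0}$ be an $\R^N$-valued process adapted to a filtration $(\Gc_k)$, and let $\tau$ be a stopping time bounded by a finite $\Gc_0$-measurable variable. Suppose that, on $\{k<\tau\}$,
\begin{equation}\label{eq:model}
u_{k+1}=u_k+h_k\epsilon_k+h_k^2d_k ,
\end{equation}
where
\begin{itemize}
\item the $h_k\in(0,1]$ are $\Gc_0$-measurable, and $\sum_{k<\tau}h_k^2\le2$;
\item $d_k$ is $\Gc_k$-measurable, and $\|d_k\|\le L$;
\item $\E[\epsilon_k|\Gc_k]=0$, $\E[\|\epsilon_k\|^2|\Gc_k]\le L^2$, and $\E[|\langle e,\epsilon_k\rangle|\,|\Gc_k]\ge1/L$ for all unit vectors $e$.
\end{itemize}
Define the occupation measure
\[
\mu(E)=\E\Big[\sum_{k<\tau}h_k^2\one_E(u_k)\,\Big|\,\Gc_0\Big].
\]
The functions $X$ and $P$ below may be random, provided that they are $\Gc_0$-measurable.

\begin{lemma}\label{lem:tanaka}
For each $\varepsilon>0$ there is $\theta_1(\varepsilon)\in(0,1]$, depending only on $\varepsilon$ and $L$, with the following property. If all $h_k\le\theta_1(\varepsilon)$, and if $X\in C^2(\R^N)$ satisfies $|X|,\|\nabla X\|,\|D^2X\|\le L$, then
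\[
\mu\big(|X|\le\theta_1(\varepsilon),\ \|\nabla X\|\ge\varepsilon\big)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $L$. Work on $\{k<\tau\}$ and put $\Delta_k=X(u_{k+1})-X(u_k)$. We have
\[
|\Delta_k|\le Ch_k(1+\|\epsilon_k\|),\qquad
|\Delta_k-h_k\langle\nabla X(u_k),\epsilon_k\rangle|\le Ch_k^2(1+\|\epsilon_k\|^2).
\]
Consequently $|\E[\Delta_k|\Gc_k]|\le Ch_k^2$ and $\E[\Delta_k^2|\Gc_k]\le Ch_k^2$. Let $s\in(0,1]$. Since $\min(|\Delta|,s)\ge|\Delta|-\Delta^2/s$, on $\{\|\nabla X(u_k)\|\ge\varepsilon\}$ we get
\begin{equation}\label{eq:trunc}
\E[\min(|\Delta_k|,s)|\Gc_k]\ge\frac{\varepsilon h_k}{L}-\frac{C_1h_k^2}{s}\ge\frac{\varepsilon h_k}{2L},
\end{equation}
for a constant $C_1$, provided that $h_k\le\varepsilon s/(2LC_1)$.

The function $\Phi(x)=\sqrt{x^2+s^2}$ is convex and $1$-Lipschitz, and $\Phi''\ge1/(12s)$ on $[-2s,2s]$. So for all real $x$ and $\Delta$,
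\[
\Phi(x+\Delta)-\Phi(x)\ge\Phi'(x)\Delta+\frac{\min(|\Delta|,s)^2}{24s}\one_{\{|x|\le s\}} .
\]
Let $E=\{|X|\le s,\ \|\nabla X\|\ge\varepsilon\}$. By \eqref{eq:trunc} and Jensen's inequality,
\[
\E[\Phi(X(u_{k+1}))-\Phi(X(u_k))|\Gc_k]\ge-Ch_k^2+\frac{\varepsilon^2}{96L^2s}\,h_k^2\one_E(u_k).
\]
Sum over $k<\tau$ and condition on $\Gc_0$. The left-hand side telescopes to at most $2L$, so $\mu(E)\le C_2s/\varepsilon^2$ for a constant $C_2$. It remains to take $s=\min(1,\varepsilon^3/C_2)$ and $\theta_1(\varepsilon)=\min(s,\varepsilon s/(2LC_1))$.
\end{proof}

\begin{lemma}\label{lem:iterate}
For each $\varepsilon>0$ there is $\theta\in(0,1]$, depending only on $\varepsilon,L,m,N$, with the following property. If all $h_k\le\theta$, and if $P\in C^{m+1}(\R^N)$ satisfies $\|D^jP\|\le L$ for $1\le j\le m+1$, then
\[
\mu\Big(\|\nabla P\|<\theta,\ \max_{1\le j\le m}\|D^jP\|\ge\varepsilon\Big)\le\varepsilon .
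\]
\end{lemma}

\begin{proof}
Put $\varepsilon_m=\varepsilon/m$ and, for $j=m-1,\dots,1$, put $\varepsilon_j=\min\{\varepsilon_{j+1},\theta_1(\varepsilon_{j+1}N^{-j})\}$. Take $\theta=\varepsilon_1$. The set in the statement is covered by the sets
\[
E_j=\{\|D^jP\|<\varepsilon_j,\ \|D^{j+1}P\|\ge\varepsilon_{j+1}\},\qquad1\le j<m .
\]
At a point of $E_j$, one of the $N^j$ partial derivatives $X$ of order $j$ satisfies $|X|<\varepsilon_j$ and $\|\nabla X\|\ge\varepsilon_{j+1}N^{-j}$. Lemma~\ref{lem:tanaka}, applied to each of them, gives $\mu(E_j)\le\varepsilon_{j+1}\le\varepsilon/m$.
\end{proof}

\subsection{The lower bound}

The following theorem uses neither the \KL{} property nor moments beyond the second.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:exc} hold, and let $F$ be $C^{m+1}$ with $m\ge2$. Almost surely on $\Omega_m\cap\{\sum_k\alpha_k\Theta_k^p=\infty\}$,
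\begin{equation}\label{eq:ratio}
\liminf_{n\to\infty}\ \frac{\sum_{k\le n}\alpha_k\|\nabla F(w_k)\|^p}{\sum_{k\le n}\alpha_k\Theta_k^p}>0,
\end{equation}
and in particular $S_p=\infty$.
\end{theorem}

\begin{proof}
Fix $R$. It suffices to prove \eqref{eq:ratio} when $w_k\in K_R$ for all large $k$. The constants below are deterministic and may depend on $R$.

\smallskip\noindent\emph{Step 1: rescaling.}
Let $\tau$ be a finite stopping time, and put $a=\alpha_\tau$ and $\Lambda=\max(\|g_\tau\|,\Theta_\tau)$. We work on the $\Fc_\tau$-measurable event $\{w_\tau\in K_R,\ \Lambda\le1\}$. Define
\[
\rho=\frac a\Lambda,\qquad P(u)=\frac{F(w_\tau+\rho u)-F(w_\tau)}{a},\qquad u_k=\frac{w_k-w_\tau}{\rho},\qquad h_k=\frac{\alpha_k}\rho\quad(k\ge\tau).
\]
Then $h_k\le\Lambda$, and $\rho\le Ra^{1/m}$ by \eqref{eq:Thetabounds}. For $1\le j\le m$,
\begin{equation}\label{eq:scale}
a^{1-1/j}\|D^jF(w_\tau+\rho u)\|^{1/j}=\Lambda\,\|D^jP(u)\|^{1/j}.
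\end{equation}
In particular $\max_{1\le j\le m}\|D^jP(0)\|=1$. On the unit ball, $\|D^{m+1}P\|\le C\rho^{m+1}/a\le C$. By Taylor's formula, $P$ and its derivatives up to order $m+1$ are bounded there by a constant. Hence there is a constant $r\in(0,1/2)$ such that
\begin{equation}\label{eq:nonflat}
\max_{1\le j\le m}\|D^jP(u)\|\ge\tfrac12\qquad\text{for }\|u\|<r .
\end{equation}
We multiply $P$ by a fixed smooth cut-off, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Its derivatives are then bounded on $\R^N$, and it is unchanged where we use it.

\smallskip\noindent\emph{Step 2: one cycle.}
Let $\tau'$ be the first $k>\tau$ at which one of the following holds:
\begin{itemize}
\item[(a)] $\|u_k\|\ge r$;
\item[(b)] $\sum_{j=\tau}^{k-1}h_j^2\ge1$;
\item[(c)] $\alpha_k$ and $a$ lie in different intervals of the form $(2^{-n-1},2^{-n}]$.
\end{itemize}
Let $J$ be the indicator of the event that (c) holds at time $\tau'$, and let $H=\sum_{\tau\le k<\tau'}h_k^2\le2$. For $\tau\le k<\tau'$ we have $\|w_k\|\le2R$, $a/2<\alpha_k\le a$ and $g_k=\Lambda\nabla P(u_k)$. Therefore
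\[
u_{k+1}=u_k-h_k\eta_k-h_k^2\,\frac a{\alpha_k}U_k\nabla P(u_k).
\]
After shifting time by $\tau$, this has the form \eqref{eq:model} with $\Gc_0=\Fc_\tau$ and some constant $L$, which we take large enough to bound the derivatives of $P$. Let $\mu$ be the corresponding occupation measure.

Bounding the martingale and drift parts separately gives $\E[\|u_{\tau'}\|^2|\Fc_\tau]\le C\,\E[H|\Fc_\tau]$. By Markov's inequality, the conditional probability that (a) or (b) holds at time $\tau'$ is at most $C_0\E[H|\Fc_\tau]$, for a constant $C_0\ge1$. Thus
\[
C_0\,\mu(\R^N)+\E[J|\Fc_\tau]\ge1 .
\]
Let $\theta$ be given by Lemma~\ref{lem:iterate} for $\varepsilon=1/(2C_0)$, and suppose from now on that $\Lambda\le\theta$. The measure $\mu$ is carried by $\{\|u\|<r\}$, so \eqref{eq:nonflat} and the lemma give $\mu(\|\nabla P\|<\theta)\le1/(2C_0)$. Hence
\begin{equation}\label{eq:half}
C_0\,\mu(\|\nabla P\|\ge\theta)+\E[J|\Fc_\tau]\ge\tfrac12 .
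\end{equation}

We now return to the original scale. Set
\[
\kappa=\frac{\rho^2\Lambda^p}{a}=\rho\Lambda^{p-1}\le Ra^{1/m},\qquad
A=\sum_{\tau\le k<\tau'}\alpha_k\|g_k\|^p,\qquad
B=\sum_{\tau\le k<\tau'}\alpha_k\Theta_k^p .
\]
During the cycle, $h_k^2\rho^2/a\le\alpha_k\le2h_k^2\rho^2/a$, and $\max(\|g_k\|,\Theta_k)\le L\Lambda$ by \eqref{eq:scale}. In particular $A\ge\kappa\theta^p\sum_{\tau\le k<\tau'}h_k^2\one_{\{\|\nabla P(u_k)\|\ge\theta\}}$. Together with \eqref{eq:half}, this yields
\begin{equation}\label{eq:cycle}
A\le C\kappa,\qquad B\le C\kappa,\qquad\E[A+\kappa J|\Fc_\tau]\ge c\kappa .
\end{equation}

\smallskip\noindent\emph{Step 3: concatenation.}
Let $\tau_0=1$. If $w_{\tau_i}\in K_R$ and $\max(\|g_{\tau_i}\|,\Theta_{\tau_i})\le\theta$, run a cycle from $\tau_i$, call its end $\tau_{i+1}$, and call its variables $A_i,B_i,\kappa_i,J_i$. Otherwise put $\tau_{i+1}=\tau_i+1$ and set these four variables to $0$. When $w_k\in K_R$ for all large $k$, the second case occurs finitely often, because $g_k\to0$ and $\Theta_k\to0$.

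The step-sizes leave each dyadic interval at most once, so
\[
\sum_i\kappa_iJ_i\le R\sum_{n\ge0}2^{-n/m}<\infty .
\]
If $\sum_k\alpha_k\Theta_k^p=\infty$, then $\sum_iB_i=\infty$, and so $\sum_i\kappa_i=\infty$. Apply Lemma~\ref{lem:mart}(i) to the uniformly bounded variables $A_i+\kappa_iJ_i$ and the filtration $(\Fc_{\tau_i})$. By \eqref{eq:cycle}, for all large $I$,
\[
\sum_{i\le I}A_i\ge c\sum_{i\le I}\kappa_i\ge c'\sum_{i\le I}B_i .
\]
The $B_i$ are bounded, so an incomplete last cycle does not affect the limit, and \eqref{eq:ratio} follows.
\end{proof}

\begin{corollary}\label{cor:order}
Let Assumptions~\ref{ass:main} and~\ref{ass:exc} hold.
\begin{enumerate}
\item If $F$ is $C^{m+1}$ and $\sum_k\alpha_k^{1+p(1-1/m)}=\infty$, then $S_p=\infty$ a.s.\ on $\Omega_m$. For $p=1$ and $\alpha_k=k^{-\gamma}$, this applies when $\gamma\le m/(2m-1)$.
\item If $F$ is real analytic and $\alpha_k=k^{-1/2}/\log(k+2)$, then $S_1=\infty$ a.s.
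\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) follows from Theorem~\ref{th:main} and \eqref{eq:Thetabounds}. In (ii), $F$ is not constant, so every critical point has finite order. The order is upper semicontinuous, hence bounded on the compact set $\chi_\infty$. Thus $\Pb(\bigcup_m\Omega_m)=1$, and $\sum_k\alpha_k^{2-1/m}=\infty$ for every $m$.
\end{proof}

\begin{remark}
Take $m=2$. Under the hypotheses of item (i), $S_1$ diverges at any limit with non-zero Hessian for all $\gamma\le2/3$. The range $\gamma>5/8$ suggested in \cite[Example 6.6]{FRC} therefore cannot be reached in general. With the schedule of item (ii), $S_p$ diverges at such a limit for every $p<2$, so the square cannot be lowered at all.
\end{remark}

\section{A converse based on \KL{} theory}\label{sec4}

We now prove upper bounds that match Theorem~\ref{th:main}. Assumption~\ref{ass:exc} is not needed for them.

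\subsection{A summability criterion}

Let $T_k=F(w_{k+1})-F(w_k)-\langle g_k,w_{k+1}-w_k\rangle$ be the Taylor remainder. The part of it that the descent does not absorb is
\[
\pi_k=\big(T_k-\tfrac12\underline\nu\alpha_k\|g_k\|^2\big)^+ .
\]

\begin{proposition}\label{prop:crit}
Let Assumptions~\ref{ass:main} and~\ref{ass:KL} hold, and let $M\ge2$ be real. Let $(\delta_k)$ be a non-increasing sequence of finite random variables, not necessarily adapted, with $\delta_k\ge\alpha_k^{1-1/M}$. Suppose either that $(\delta_k)$ is deterministic, or that the noise has moments of some order $q>M$. Then $S_p<\infty$ a.s.\ on the event
\begin{equation}\label{eq:event}
\Big\{\sum_k\alpha_k\delta_k^p<\infty,\quad\sum_k\delta_k^{p-2}\pi_k<\infty\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix a critical value $v$ and an integer $R$. By Lemma~\ref{lem:basic}, it suffices to argue on the intersection of \eqref{eq:event} with $\{F_\infty=v,\ \sup_k\|w_k\|\le R\}$. Put $z_k=F(w_k)-v$.

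\smallskip\noindent\emph{Step 1: gradient levels.}
The uniformized \KL{} property \cite[Lemma 6]{BST} provides a single pair $(\zeta,\varphi)$, with $\zeta<\infty$, that is valid in a neighbourhood of the compact set $\{F=v\}$. By coercivity, after decreasing $\zeta$, we have $\|\nabla F\|\varphi'(F-v)\ge1$ on the whole of $\{0<F-v<\zeta\}$. For $i\ge1$, let $\zeta_i$ be the length of the initial interval $\{s\in(0,\zeta):\varphi'(s)>2^{i-1}\}$. Then
\begin{equation}\label{eq:levels}
\sum_i2^i\zeta_i\le4\int_0^\zeta\varphi'<\infty,\qquad\text{and}\qquad
\big(z_k<\zeta,\ \|g_k\|<2^{1-i}\big)\ \Longrightarrow\ z_k\le\zeta_i .
\end{equation}
Let $c_0=\underline\nu/4$, $\sigma_i=\inf\{k:\delta_k\le2^{-i}\}$, and
\[
Y_{k,i}=-\alpha_k\big(\langle g_k,\eta_k\rangle+c_0\|g_k\|^2\big)\one_{\{z_k\le\zeta_i,\ \|w_k\|\le R\}},\qquad
Z_i=\sup_{n\ge\sigma_i}\sum_{k=\sigma_i}^{n-1}Y_{k,i},
\]
with $Z_i=0$ if $\sigma_i=\infty$. On our event $\delta_k\to0$, so the $\sigma_i$ are finite, and they tend to infinity. By concavity of $z\mapsto\min(z,\zeta_i)$,
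\begin{align*}
\min(z_{k+1},\zeta_i)-\min(z_k,\zeta_i)
&\le(z_{k+1}-z_k)\one_{\{z_k\le\zeta_i\}}\\
&\le-c_0\alpha_k\|g_k\|^2\one_{\{z_k\le\zeta_i\}}+Y_{k,i}+\pi_k .
\end{align*}
Sum over $k\ge\sigma_i$, and use $z_k\to0$ and \eqref{eq:levels}. For all large $i$ we obtain
\begin{equation}\label{eq:energy}
\mathcal E_i:=\sum_{k\ge\sigma_i}\alpha_k\|g_k\|^2\one_{\{\|g_k\|<2^{1-i}\}}\le\frac1{c_0}\Big(\zeta_i+Z_i+\sum_{k\ge\sigma_i}\pi_k\Big).
\end{equation}

\smallskip\noindent\emph{Step 2: the series $\sum_i2^iZ_i$ converges a.s.}
Let $k_i$ be the first $k$ with $\alpha_k^{1-1/M}\le2^{-i}$, and let $a_i=\alpha_{k_i}$. Then $k_i\le\sigma_i$ and $a_i\le2^{-iM/(M-1)}$. Put $x_i=2^{-i}i^{-2}$. It suffices to show that $\sum_i\Pb(Z_i>x_i)<\infty$.

Write $e_k=\alpha_k\|g_k\|^2\one_{\{z_k\le\zeta_i,\,\|w_k\|\le R\}}$. For $k\ge k_i$,
\[
\E[Y_{k,i}|\Fc_k]=-c_0e_k,\qquad\E[Y_{k,i}^2|\Fc_k]\le Ca_ie_k .
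\]
If $(\delta_k)$ is deterministic, so is $\sigma_i$. Lemma~\ref{lem:mart}(ii) with $y=c_0/(Ca_i)$ then gives
\[
\Pb(Z_i>x_i)\le Ca_i/x_i\le Ci^22^{-i/(M-1)} .
\]

In the other case we also have $\E[|Y_{k,i}|^q|\Fc_k]\le Ca_i^{q-1}e_k$. Define $Q_{k_i}=0$ and $Q_{k+1}=(Q_k+Y_{k,i})^+$. Then $Q_n$ is the largest of the sums $\sum_{k=l}^{n-1}Y_{k,i}$ with $k_i\le l\le n$. So $Z_i\le\sup_nQ_n$, whatever the value of $\sigma_i$. Taylor's formula for $x\mapsto(x^+)^q$ gives
\[
\E[Q_{k+1}^q|\Fc_k]-Q_k^q\le e_k\big(-qc_0Q_k^{q-1}+Ca_iQ_k^{q-2}+Ca_i^{q-1}\big)\le C'a_i^{q-1}e_k .
\]
Stopping when $Q_k$ first exceeds $x_i$, we find
\[
\Pb(Z_i>x_i)\le C'a_i^{q-1}x_i^{-q}\,\E[S_2]\le Ci^{2q}2^{-i(q-M)/(M-1)} .
\]
Both bounds are summable in $i$.

\smallskip\noindent\emph{Step 3: summation over the levels.}
We have $\sigma_i\le k$ if and only if $2^i\le1/\delta_k$. Hence $\sum_{i:\sigma_i\le k}2^{i(2-p)}\le C\delta_k^{p-2}$. Each $\mathcal E_i$ is at most $S_2<\infty$, and $2-p\le1$. So \eqref{eq:event}, \eqref{eq:levels}, \eqref{eq:energy} and Step 2 give
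\[
\sum_i2^{i(2-p)}\mathcal E_i<\infty .
\]
If $2\delta_k\le\|g_k\|<1$, choose $i$ with $2^{-i}\le\|g_k\|<2^{1-i}$. Then $k\ge\sigma_i$ and $\|g_k\|^p\le2^{i(2-p)}\|g_k\|^2$, so these indices contribute a finite amount to $S_p$. The indices with $\|g_k\|<2\delta_k$ contribute at most $2^p\sum_k\alpha_k\delta_k^p$. Only finitely many indices satisfy $\|g_k\|\ge1$.
\end{proof}

\subsection{The converse}

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{ass:main} and~\ref{ass:KL} hold. Let $F$ be $C^m$ with $m\ge2$, and let the noise have moments of some order $q>m$. Almost surely on $\Omega_m$,
\[
\sum_k\alpha_k\sup_{l\ge k}\Theta_l^p<\infty\quad\Longrightarrow\quad S_p<\infty .
\]
\end{theorem}

\begin{proof}
Take $M=m$ and $\delta_k=\alpha_k^{1-1/m}+\sup_{l\ge k}\Theta_l$. On the event under study, $\alpha_k^{1-1/m}=O(\Theta_k)$ and $\Theta_k\to0$ by \eqref{eq:Thetabounds}. In particular $\sum_k\alpha_k\delta_k^p<\infty$.

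The trajectory is bounded, and $\|w_{k+1}-w_k\|\le\overline\nu\alpha_k\|f_k\|$. Also $\alpha_k^j\|D^jF(w_k)\|\le\alpha_k\Theta_k^j$ for $2\le j\le m$, and $\alpha_k^m=O(\alpha_k\Theta_k^m)$. Taylor's formula therefore gives, with constants depending on the trajectory,
\[
|T_k|=O\Big(\sum_{j=2}^{m-1}\|D^jF(w_k)\|\alpha_k^j\|f_k\|^j+\alpha_k^m\|f_k\|^m\Big)=O\big(\alpha_k\Theta_k^2(1+\|f_k\|^m)\big).
\]
Since $\delta_k\ge\Theta_k$, we get $\delta_k^{p-2}\pi_k=O(\alpha_k\Theta_k^p(1+\|f_k\|^m))$. As $\Theta_k$ is $\Fc_k$-measurable, this is summable by Lemma~\ref{lem:mart}(i). Proposition~\ref{prop:crit} applies.
\end{proof}

\subsection{Particular cases with a deterministic test}

For a real $M\ge2$ and an open set $\Oc$ on which $F$ is $C^2$, consider the condition
\begin{equation}\label{eq:HM}
(\forall w\in\Oc)\quad\|D^2F(w)\|\le C\,\|\nabla F(w)\|^{(M-2)/(M-1)} .
\end{equation}
For $M=2$ it says that the Hessian is bounded, which is already part of Assumption~\ref{ass:main}.

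\begin{proposition}\label{prop:HM}
Let Assumptions~\ref{ass:main} and~\ref{ass:KL} and condition \eqref{eq:HM} hold, and let the noise have moments of order $M$. If $\sum_k\alpha_k^{1+p(1-1/M)}<\infty$, then $S_p<\infty$ a.s.\ on $\{\chi_\infty\subset\Oc\}$.
\end{proposition}

\begin{proof}
Take the deterministic sequence $\delta_k=\alpha_k^{1-1/M}$. By Lemma~\ref{lem:basic}, the segment $[w_k,w_{k+1}]$ lies in $\Oc$ for all large $k$. By \eqref{eq:HM}, the continuous function $\|\nabla F\|^{1/(M-1)}$ has bounded gradient wherever it is non-zero in $\Oc$. It is thus uniformly Lipschitz on these segments. Using \eqref{eq:HM} again,
\[
T_k\le C\|g_k\|^{(M-2)/(M-1)}\alpha_k^2\|f_k\|^2+C\alpha_k^M\|f_k\|^M .
\]
By Young's inequality, or directly if $M=2$, the first term is at most
\[
\tfrac12\underline\nu\alpha_k\|g_k\|^2+C\alpha_k\big(\alpha_k\|f_k\|^2\big)^{2-2/M}.
\]
Since $4-4/M\le M$ and $2-2/M\le M-1$, we obtain $\pi_k\le C\alpha_k\delta_k^2(1+\|f_k\|^M)$. Lemma~\ref{lem:mart}(i) gives $\sum_k\delta_k^{p-2}\pi_k<\infty$, and Proposition~\ref{prop:crit} applies.
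\end{proof}

Combining this proposition with Corollary~\ref{cor:order}(i) gives an exact test.

\begin{corollary}\label{cor:01}
Let Assumptions~\ref{ass:main}--\ref{ass:KL} hold, let $F$ be $C^{m+1}$, and let the noise have moments of order $m$. Suppose that \eqref{eq:HM} holds with $M=m$, and that all critical points in $\Oc$ have order at most $m$. Then, a.s.\ on $\{\chi_\infty\subset\Oc\}$,
\[
S_p<\infty\quad\Longleftrightarrow\quad\sum_k\alpha_k^{1+p(1-1/m)}<\infty .
\]
\end{corollary}

\begin{example}
The conditions on $\Oc$ are met in the following cases.
\begin{enumerate}
\item $m=2$ and $\Oc=\{D^2F\ne0\}$. The Hessian may be singular or indefinite.
\item $\Oc$ is a small ball around a critical point $\bar w$ of order $m$ whose leading Taylor form is \emph{non-degenerate}, meaning that the form has no critical point other than $0$. Indeed, $\|\nabla F(w)\|\ge c\|w-\bar w\|^{m-1}$ and $\|D^2F(w)\|\le C\|w-\bar w\|^{m-2}$ there.
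\item $\Oc$ is a small ball around a zero of a smooth submersion $\Psi=(\Psi_i)$, and $F=\sum_i\Psi_i^m$ on $\Oc$, with $m$ even. Here $\|\nabla F\|\ge c\|\Psi\|^{m-1}$ and $\|D^2F\|\le C\|\Psi\|^{m-2}$.
\end{enumerate}
Notice that $x^2+y^4$ and $x^4+y^4$ have the same \L ojasiewicz exponent $3/4$ at the origin, while their thresholds for $S_1$ are $\gamma=2/3$ and $\gamma=4/7$. The desingularizing function therefore does not determine whether the square can be dropped.
\end{example}

\section{Application to analytic objectives}\label{sec5}

Condition \eqref{eq:HM} with $M=m$ can fail at a degenerate minimizer. We show that Corollary~\ref{cor:order}(i) remains optimal there, but that the outcome may depend on the preconditioner.

\subsection{A preconditioner that attains the lower bound}

Let $\bar w$ be a local minimizer and let $\varepsilon\in(0,1/4]$. Where $\nabla F(w)\ne0$, put
\begin{equation}\label{eq:U}
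U(w)=I+\varepsilon\big(\mathsf a\mathsf n^\top+\mathsf n\mathsf a^\top\big),\qquad
\mathsf a=\frac{w-\bar w}{\|w-\bar w\|},\qquad\mathsf n=\frac{\nabla F(w)}{\|\nabla F(w)\|},
\end{equation}
and put $U(w)=I$ elsewhere. The spectrum of $U(w)$ lies in $[1-2\varepsilon,1+2\varepsilon]$. This choice uses $\bar w$ and the true gradient, so it is an extremal example rather than a practical method.

\begin{theorem}\label{th:sharp}
Let $F$ be $C^{m+1}$, satisfy Assumption~\ref{ass:main}(i), and be real analytic near a local minimizer $\bar w$ of order $m$. For each $\varepsilon\in(0,1/4]$ there is an open ball $\Oc$ centred at $\bar w$ such that the following holds for schemes satisfying Assumption~\ref{ass:main}.
\begin{enumerate}
\item If $\sum_k\alpha_k^{1+p(1-1/m)}=\infty$, then every scheme satisfying Assumption~\ref{ass:exc} has $S_p=\infty$ a.s.\ on $\{\chi_\infty\subset\Oc\}$.
\item If $\sum_k\alpha_k^{1+p(1-1/m)}<\infty$, then every scheme with $U_k=U(w_k)$ has $S_p<\infty$ a.s.\ on $\{\chi_\infty\subset\Oc\}$. For standard Gaussian noise, this event has positive probability from every initial point.
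\end{enumerate}
\end{theorem}

\begin{proof}
Take $\bar w=0$. We first show that, near $0$,
\begin{equation}\label{eq:angle0}
\langle w,\nabla F(w)\rangle\ge-\tfrac\varepsilon2\|w\|\,\|\nabla F(w)\| .
\end{equation}
The set where this fails is semianalytic near $0$. If it accumulates at $0$, the curve selection lemma \cite{Loj} gives an analytic arc $\Gamma$ with $\Gamma(0)=0$ that lies in this set for small $t>0$. The unit vectors $\Gamma/\|\Gamma\|$ and $\Gamma'/\|\Gamma'\|$ have the same limit as $t\downarrow0$. Hence $(F\circ\Gamma)'(t)<0$ for small $t>0$, which contradicts minimality.

Choose a ball $\Oc$ of radius $r$ on which \eqref{eq:angle0} holds, $D^mF\ne0$, and $\|\nabla F(w)\|\le C\|w\|^{m-1}$. Item (i) is then Corollary~\ref{cor:order}(i). For (ii), put $s=\langle\mathsf a,\mathsf n\rangle\ge-\varepsilon/2$. Since $\langle\mathsf a,U\mathsf n\rangle=s+\varepsilon(1+s^2)$,
\begin{equation}\label{eq:angle}
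(\forall w\in\Oc)\quad\langle w,U(w)\nabla F(w)\rangle\ge\tfrac\varepsilon2\|w\|\,\|\nabla F(w)\| .
\end{equation}

We may assume $p\le m/(m-1)$. Indeed, at $p=m/(m-1)$ the step-size condition is $\sum_k\alpha_k^2<\infty$, and larger exponents follow because $g_k\to0$. Set
\[
\lambda=1+(m-1)(p-1)\in[1,2],\qquad\ell_k=\alpha_k^{1/m},\qquad V_k(w)=(\|w\|^2+\ell_k^2)^{\lambda/2}.
\]
Then $V_{k+1}\le V_k$, $\nabla V_k(w)=\lambda(\|w\|^2+\ell_k^2)^{\lambda/2-1}w$, and $D^2V_k\preceq2\ell_k^{\lambda-2}I$ on $\R^N$.

Suppose $w_k\in\Oc$. If $\|w_k\|\ge\ell_k$, then \eqref{eq:angle} gives
\[
\langle\nabla V_k(w_k),U_kg_k\rangle\ge c\|w_k\|^{\lambda-1}\|g_k\|\ge c'\|g_k\|^p .
\]
If $\|w_k\|<\ell_k$, this inner product is non-negative and $\|g_k\|^p\le C\ell_k^{(m-1)p}$. Moreover $\alpha_k\ell_k^{\lambda-2}=\ell_k^{(m-1)p}=\alpha_k^{p(1-1/m)}$. In both cases, therefore,
\[
\E[V_{k+1}(w_{k+1})|\Fc_k]\le V_k(w_k)-c\alpha_k\|g_k\|^p+C\alpha_k^{1+p(1-1/m)} .
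\]
For each $k_0$, apply Lemma~\ref{lem:mart}(iii) with $\tau$ the first $k\ge k_0$ such that $w_k\notin\Oc$. This proves that $S_p<\infty$ a.s.\ on $\{\chi_\infty\subset\Oc\}$.

Finally, \eqref{eq:angle} gives $\E[\|w_{k+1}\|^2|\Fc_k]\le\|w_k\|^2+C\alpha_k^2$ on $\{w_k\in\Oc\}$. On $\{\|w_{k_0}\|<r/4\}$, the conditional probability that $\|w_k\|\ge r/2$ for some $k\ge k_0$ is thus at most $\frac14+Cr^{-2}\sum_{k\ge k_0}\alpha_k^2$. This is less than $1$ for large $k_0$. With standard Gaussian noise, $w_{k_0}$ has a positive density for $k_0\ge2$, which concludes the proof.
\end{proof}

\subsection{An example where plain SGD does not attain it}

Let $N=2$, $w=(x,y)$, $\psi(w)=x^2-y^2$ and $n\ge2$. The polynomial $G(w)=x^2y^2+\psi(w)^{2n}$ satisfies
\begin{equation}\label{eq:ident}
\langle w,\nabla G\rangle=4x^2y^2+4n\psi^{2n},\qquad
\langle\nabla\psi,\nabla G\rangle=8n\|w\|^2\psi^{2n-1}.
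\end{equation}
To meet Assumption~\ref{ass:main}, put $F=(1-\phi)G+\phi C_G\|w\|^2$. Here $\phi$ is a smooth non-decreasing function of $\|w\|$, equal to $0$ for $\|w\|\le1$ and to $1$ for $\|w\|\ge2$, and $C_G$ is such that $C_G\|w\|^2\ge G(w)$ for $1\le\|w\|\le2$. Then $\langle w,\nabla F(w)\rangle>0$ for $w\ne0$. So the origin is the only critical point, and it has order $4$. Assumption~\ref{ass:KL} holds by the \L ojasiewicz gradient inequality \cite{Loj}.

\begin{proposition}\label{prop:ex}
For this $F$, take standard Gaussian noise and $\alpha_k=k^{-\gamma}$ with $1/2<\gamma\le1$.
\begin{enumerate}
\item With the preconditioner \eqref{eq:U}, $\Pb(S_1<\infty)=1$ if and only if $\gamma>4/7$.
\item With $U_k=I$, $\Pb(S_1<\infty)=1$ if and only if $\gamma>\dfrac{4n-3}{6n-4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}, $w_k\to0$ a.s., so (i) follows from Theorem~\ref{th:sharp}. The threshold in (ii) lies strictly between $4/7$ and $2/3$. Corollary~\ref{cor:order} settles $\gamma\le4/7$, and Proposition~\ref{prop:HM} with $M=2$ settles $\gamma>2/3$. So let $4/7<\gamma\le2/3$, and set
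\[
\vartheta=\frac{1-\gamma}{4n-2}\in\Big(0,\frac1{14}\Big),\qquad b_k=k^{-\vartheta},\qquad v_k=\frac{w_k}{b_k}.
\]
Then $\alpha_kb_k^{4n-2}=1/k$, $\alpha_k^{1/4}\le b_k$ and $\sum_k\alpha_k^2b_k^{-2}<\infty$. We claim that
\begin{equation}\label{eq:claim}
\sup_k\|v_k\|<\infty\ \text{ a.s.},\qquad\text{and}\qquad\Pb\big(\liminf_k\|v_k\|>0\big)>0 .
\end{equation}

Put $t_k=b_k/b_{k+1}-1\in[\vartheta/(2k),1/k]$. On $\{\|w_k\|\le1\}$,
\[
d_k:=\E[v_{k+1}-v_k|\Fc_k]=t_kv_k-(1+t_k)\frac{\alpha_k}{b_k}g_k,\qquad
\E[\|v_{k+1}-v_k\|^2|\Fc_k]\le C\frac{\alpha_k^2}{b_k^2}.
\]
Since $\|w\|^4=\psi^2+4x^2y^2$, the first identity in \eqref{eq:ident} gives $\langle w,\nabla F\rangle\ge c\|w\|^{4n}$ on the unit disc. Hence, for a suitable $L\ge1$,
\[
\langle v_k,d_k\rangle\le k^{-1}\big(\|v_k\|^2-c\|v_k\|^{4n}\big)\le0\qquad\text{if }\|v_k\|\ge L .
\]
By the second identity, there is $s\in(0,1/2)$ such that
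\[
\langle\nabla\psi(v_k),d_k\rangle\ge k^{-1}\psi(v_k)\big(\vartheta-16n\|v_k\|^2\psi(v_k)^{2n-2}\big)\ge0
\]
whenever $\|v_k\|\le L+1$ and $0\le\psi(v_k)\le2s$.

The function $H_1(v)=((\|v\|-L)^+)^2$ has a Lipschitz gradient. Therefore, on $\{\|w_k\|\le1\}$,
\begin{equation}\label{eq:H}
\E[H_1(v_{k+1})|\Fc_k]\le H_1(v_k)+C\alpha_k^2b_k^{-2}.
\end{equation}
Lemma~\ref{lem:mart}(iii) gives the first part of \eqref{eq:claim}. Next, let $H_2$ be the product of $((2s-\psi(v))^+)^2$ with a smooth, non-negative, compactly supported function equal to $1$ for $\|v\|\le L+1$. Let $\mathcal D=\{\|v\|<L+1,\ \psi(v)>s\}$. For large $k$, the function $H_1+H_2$ satisfies \eqref{eq:H} on $\{v_k\in\mathcal D\}$. It is at least $s^2$ outside $\mathcal D$, and it vanishes on the non-empty open set $\{\|v\|<L,\ \psi(v)>2s\}$. The point $v_{k_0}$ lies in this set with positive probability. From there, the probability of ever leaving $\mathcal D$ is at most $Cs^{-2}\sum_{k\ge k_0}\alpha_k^2b_k^{-2}$, which is less than $1$ for large $k_0$. As $\|v\|^2>s$ on $\mathcal D$, this proves \eqref{eq:claim}.

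We now estimate $\Theta_k$ for $m=4$. On the unit disc, $\|D^jF(w)\|\le C\|w\|^{4-j}$ for $2\le j\le4$. The Laplacian of $F$ is at least $2\|w\|^2$ there, because $\psi$ is harmonic, so $\|D^2F(w)\|\ge\|w\|^2$. By \eqref{eq:claim} and $\alpha_k^{1/4}\le b_k$, we have $\sup_{l\ge k}\Theta_l=O(\alpha_k^{1/2}b_k)$ a.s. With positive probability, we also have $\liminf_k\Theta_k/(\alpha_k^{1/2}b_k)>0$. By Theorems~\ref{th:main} and~\ref{th:conv}, $\Pb(S_1<\infty)=1$ if and only if $\sum_k\alpha_k^{3/2}b_k<\infty$. This means $3\gamma/2+\vartheta>1$, that is, $\gamma>(4n-3)/(6n-4)$.
\end{proof}

As $n\to\infty$, the threshold for plain SGD tends to $2/3$. An arbitrarily small perturbation of the preconditioner brings it down to $4/7$.

\section{Discussion and conclusion}\label{sec6}

With non-degenerate unbiased noise, the \KL{} property and the Robbins--Monro conditions do not suffice to remove the square from $\sum_k\alpha_k\|\nabla F(w_k)\|^2$, for any analytic objective satisfying our standing assumptions. Near critical points of order at most $m$, non-increasing step-sizes must also satisfy $\sum_k\alpha_k^{2-1/m}<\infty$. This requirement is optimal over the class of preconditioned schemes at every analytic local minimizer of order $m$. Under the hypotheses of Corollary~\ref{cor:01}, it is sufficient for all schemes.

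Our lower bounds concern the length of the drift. They do not say that the iterates diverge: in Proposition~\ref{prop:ex} the iterates always converge. They do show that, below the stated thresholds, a convergence proof cannot go through the finiteness of $S_1$.

Two questions remain open. We do not know whether the envelope $\sup_{l\ge k}\Theta_l$ in Theorem~\ref{th:conv} can be replaced by $\Theta_k$ for analytic objectives. Nor do we know whether the upper bounds of Section~\ref{sec4} for $m>2$ hold with second moments only.

\begin{thebibliography}{99}
\bibitem{Fre} D.~Freedman, \emph{Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product}, Ann. Probab., 1 (1973), pp.~910--925.
\end{thebibliography}

\end{document}
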